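# Independently Revised Stepsizes in Synchronous Unconstrained Quadratic Programming: A log log Law for the Widest Safe Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubl and Hale showed that a synchronous gradient step on a quadratic with condition number $\kappa$ contracts the Euclidean error whenever each agent's stepsize is within relative distance $\kappa^{-1/2}$ of $1/L$. We determine how far this window can be widened when agents may revise their stepsizes and the error may grow by a constant factor. We consider unconstrained positive definite problems with $N$ agents and $n$ variables, solved without delays. If $\min\{n,\ln\kappa\}\le m$, a relative half-width of order $1/(\sqrt N\ln m)$ is safe under arbitrary revisions. For large $m$ and $2\le N\le\sqrt m$, an explicit construction shows that this order is optimal. For two agents who revise boundedly often per doubling of the iteration count, we also find the constant: the threshold between bounded and unbounded error amplification is asymptotically $\pi^2/(4\ln\ln\kappa)$.

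## I. Introduction

Large quadratic programs are often divided among agents, each of which updates one block of variables. Agreement on parameters costs communication, so it is useful to announce a window of stepsizes and let every agent choose within it.

Ubl and Hale [1, Theorem 1] gave such a window. Let the Hessian $Q$ have norm $L$ and condition number $\kappa$, and let $\Gamma$ be the diagonal matrix of the agents' stepsizes $\gamma_i$. If $|L\gamma_i-1|<\kappa^{-1/2}$ for all $i$, then $\|I-\Gamma Q\|<1$. Their algorithm keeps $\Gamma$ fixed, but a norm bound gives more. In a synchronous execution, agents may revise their stepsizes at will, and the distance to the solution never grows.

This window closes quickly as $\kappa$ increases, which is one reason that [1] regularizes. In this paper, we ask how wide it can be if the distance to the solution may grow by a constant factor. For synchronous iterations on unconstrained problems, we prove three results.

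1. A relative half-width of order $1/(\sqrt N\ln\ln\kappa)$ is safe for $N$ agents, however they revise their stepsizes. So is a half-width of order $1/(\sqrt N\ln n)$ in dimension $n$, whatever the condition number (Theorem 1).
2. These orders are optimal for $2\le N\le\sqrt{\ln\kappa}$ and $2\le N\le\sqrt n$, respectively. In particular, no window of fixed width is safe for all problems, even with two agents (Theorem 2).
3. For two agents with boundedly many revisions per doubling of the iteration count, the thresholds are asymptotically $\pi^2/(4\ln\ln\kappa)$ and $\pi^2/(4\ln n)$ (Theorems 2 and 3).

Other work treats changing stepsize matrices as variable metrics [5], [6]. It controls distances by assuming summable changes of the metric, and the resulting bounds grow exponentially with the total change. Independent stepsizes can also be viewed as relative gradient errors [7], [8], but that model does not see the number of agents. For arbitrary revisions, the widest safe window we know of in earlier work has the order $\kappa^{-1/2}$ of [1].

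Several of our tools are classical. The logarithm comes from triangular truncation [9], whose sharp norm was found in [10], [11] and which governs the sensitivity of Cholesky factors [12]. It has been applied to cyclic methods along the update order [13], [14], whereas we truncate along the spectrum of $Q$. Section IV uses the Rademacher–Menshov dyadic decomposition and a norm modeled on noncommutative maximal norms [15]. The subtraction of a free solution in Lemma 2 and in the Appendix follows an idea from endpoint maximal regularity [16]. Section V uses the standard factorization of a Toeplitz symbol with jumps [17].

Sections II and III state the problems and the update law. Section IV proves that the wider window is safe, Section V constructs the matching examples, and Section VI gives the sharp constant. Sections VII and VIII contain corollaries and numerical values, and Section IX lists what remains open.

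## II. Background and Problem Statement

Agent $i\in[N]$ owns one block of $x\in\mathbb R^n$, and $P_i$ denotes the orthogonal projection onto that block. Block sizes are arbitrary. The agents minimize
$$f(x)=\tfrac12x^TQx+r^Tx$$
over $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

**Assumption 1.** $Q=Q^T\succ0$. △

Let $L=\|Q\|$, let $\kappa$ be the condition number of $Q$, and let $\hat x$ be the minimizer. The *window of half-width* $\delta\in(0,1)$ is $[(1-\delta)/L,(1+\delta)/L]$.

If every step must be a contraction, then the half-width in [1] can at most be doubled. This is a classical fact about Jordan products [4]. Let $Q$ have eigenvalues $1$ and $1/\kappa$ with eigenvectors $(1,\pm1)$, and let $\Gamma=\operatorname{diag}(1+\delta,1-\delta)$. Then
$$\det(\Gamma Q+Q\Gamma)=4/\kappa-\delta^2(1+1/\kappa)^2,$$
which is negative for $\delta\ge2/\sqrt\kappa$. In that case $\|I-\Gamma Q\|>1$.

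On the other hand, $f$ decreases for every $\delta<1$, but this only bounds the amplification of $|x-\hat x|$ by $\sqrt\kappa$. We therefore pose the following problems.

*Problem 1:* Find the order of the largest $\delta$ for which $|x-\hat x|$ never exceeds twice its initial value, however agents choose and revise stepsizes within the window. △

*Problem 2:* For two agents who revise rarely, find the asymptotically exact $\delta$ at which this amplification becomes unbounded. △

## III. Block-Based Update Law with Revised Stepsizes

We use the update law of [1] without delays, and we allow stepsizes to depend on time.

*Algorithm 1:* At each time $k\ge0$, agent $i$ picks $\gamma_i(k)$ in the window of half-width $\delta$, and
$$x_{k+1}=x_k-\Gamma_k(Qx_k+r),\qquad \Gamma_k=\sum_i\gamma_i(k)P_i.\qquad\diamond$$

We call $(\Gamma_k)$ a *$\delta$-schedule*. The error satisfies $x_T-\hat x=\Psi_T(x_0-\hat x)$, where
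$$\Psi_T=(I-\Gamma_{T-1}Q)\cdots(I-\Gamma_0Q).$$
The *overshoot* is $\sup_T\|\Psi_T\|$.

Epoch $u\ge0$ is the set $I_u=\{2^u-1,\dots,2^{u+1}-2\}$, which contains $2^u$ times. A schedule is *$V$-sparse* if each epoch splits into at most $V$ intervals on which $\Gamma_k$ is constant.

Our lower bounds also hold in any asynchronous model that includes synchronous executions. Our upper bounds make no claim about delays. Under unbounded delays even a Euclidean contraction can diverge [3], and the later paper [2] assumes block diagonal dominance.

From now on we normalize so that $L=1$ and $\hat x=0$, and we set $R=I-Q$. For integers $b\ge0$, *band $b$* is the interval $(2^{-b-1},2^{-b}]$, and $\Pi_b$ is the corresponding spectral projection of $Q$. The sums $\Pi_{\ge b}$ and $\Pi_{\le b}$ run over band indices. Let $M$ be the number of bands that contain an eigenvalue, and put $\Lambda=1+\ln M$. Then
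$$M\le\min\{n,\ 1+\log_2\kappa\}.\tag{1}$$
The letter $C$ denotes constants that may change between occurrences. They are absolute unless stated otherwise.

## IV. A Safe Window for Arbitrary Schedules

We measure a trajectory by the smallest ellipsoid that contains it on average at every time scale. In this norm, the agents' choices cost a factor $\sqrt N$ and the dynamics cost a factor $\Lambda$.

### A. Ellipsoidal Norms

We will use the Cauchy–Schwarz inequality in the form
$$\Big(\sum_jc_jv_j\Big)\Big(\sum_jc_jv_j\Big)^*\preceq\Big(\sum_j|c_j|^2\Big)\sum_jv_jv_j^*,\tag{2}$$
along with its integral version.

*Definition 1:* For a finitely supported sequence $q=(q_k)_{k\ge0}$ in $\mathbb R^n$, let $\|q\|_E$ be the infimum of $\sqrt{\operatorname{tr}X}$ over symmetric $X$ such that
$$\frac1w\sum_{k<w}q_kq_k^T\preceq X\qquad\text{for }w=1,2,4,8,\dots\tag{3}$$

The triangle inequality follows from $(v+v')(v+v')^T\preceq vv^T/t+v'v'^T/(1-t)$ by optimizing over $t\in(0,1)$.

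Call $h:(0,1]\to\mathbb C$ *tame* if it is the indicator of some interval $(0,2^{-b}]$, or if it is $C^1$ with $|h|\le1$, $\int_0^1|h'|\le30$, and $|\lambda h'(\lambda)|\le30$.

**Lemma 1.** There is a linear, order-preserving map $\Phi$ on Hermitian matrices, taking real matrices to real matrices, such that $\operatorname{tr}\Phi(Z)\le C\Lambda^2\operatorname{tr}Z$ for $Z\succeq0$, and
$$h(Q)vv^*h(Q)^*\preceq\Phi(vv^*)$$
for every tame $h$ and every $v\in\mathbb C^n$.

*Proof:* For $t$ in band $b$, let $\Pi(t)$ be the spectral projection for $(2^{-b-1},t]$. If $h$ is $C^1$, then
$$h(Q)=\sum_bh(2^{-b})\Pi_b-\int_0^1h'(t)\Pi(t)\,dt.$$
For an indicator, only the sum is present. By summation by parts, the sum is a linear combination of the projections $\Pi_{\ge b}$ whose coefficients have total modulus at most $31$.

Place the $M$ occupied bands, in order, at the leaves of a balanced binary tree. For a node $\mathcal I$, let $\Pi_{\mathcal I}$ be the sum of the projections at the leaves below it. Each $\Pi_{\ge b}$ is a sum of at most $C\Lambda$ distinct node projections. The sum above therefore equals $\sum_{\mathcal I}c_{\mathcal I}\Pi_{\mathcal I}$ with $\sum|c_{\mathcal I}|^2\le C\Lambda$. We also have $\int_0^1t|h'(t)|^2dt\le900$. By (2), the required domination holds for
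$$\Phi(Z)=C\Lambda\sum_{\mathcal I}\Pi_{\mathcal I}Z\Pi_{\mathcal I}+C\int_0^1\Pi(t)Z\Pi(t)\frac{dt}t.$$
Each band lies below at most $C\Lambda$ nodes and has $dt/t$-measure $\ln2$, which gives the trace bound. ∎

**Lemma 2.** Let $(\mathcal Kq)_k=\sum_{j\ge k}QR^{j-k}q_j$. Then
$$|(\mathcal Kq)_0|\le2\|q\|_E\qquad\text{and}\qquad\|\mathcal Kq\|_E\le C\Lambda\|q\|_E.$$

*Proof:* Let $X$ satisfy (3), put $y=\mathcal Kq$, and work in an orthonormal eigenbasis of $Q$. Fix a coordinate $l$ with eigenvalue $\lambda$, and set $a_l=\sqrt{X_{ll}}$. By (3), $\sum_{j<w}|q_j(l)|\le2wa_l$ for every integer $w\ge1$. Summation by parts gives
$$|y_0(l)|\le2a_l,\qquad\lambda\sum_je^{-\lambda j/4}|q_j(l)|\le10a_l.\tag{4}$$
The first claim follows.

Now fix a power of two $w$. For $k<w$, write $y_k=y_k'+y_k''$, where $y'_k$ collects the terms with $j<2w$.

As a convolution on $\mathbb Z$, the operator $\mathcal K$ has symbol $h_\zeta(Q)$, where
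$$h_\zeta(\lambda)=\frac{\lambda}{1-(1-\lambda)\zeta},\qquad|\zeta|=1.$$
With $\tau=|1-\zeta|$, the denominator has squared modulus $\lambda^2+(1-\lambda)\tau^2\ge(\lambda^2+\tau^2)/17$. Hence $|h_\zeta|\le1$ and $|h_\zeta'|\le17\tau/(\lambda^2+\tau^2)$, so $h_\zeta$ is tame. Parseval's identity and Lemma 1 give
$$\frac1w\sum_{k<w}y_k'y_k'^T\preceq\frac1w\Phi\Big(\sum_{j<2w}q_jq_j^T\Big)\preceq2\Phi(X).$$

In $y_k''$ we have $j\ge2w$, and thus $j-k\ge j/2$. If $\lambda w>1$, then (4) gives $|y''_k(l)|\le10a_le^{-\lambda w/2}$. If $\lambda w\le1$, then
$$|y''_k(l)-y_0(l)|\le\lambda\sum_{j<2w}|q_j(l)|+\lambda k\cdot\lambda\sum_{j\ge2w}(1-\lambda)^{j-k}|q_j(l)|\le14\lambda wa_l.$$
Consequently,
$$y_k''=\Pi_{\ge\log_2w}\,y_0+e^w_k,\qquad|e_k^w(l)|\le14a_l\min\{\lambda w,(\lambda w)^{-1}\}.$$
Summing over powers of two, the matrix $Y=\sum_w\frac1w\sum_{k<w}e_k^w(e_k^w)^T$ has trace at most $C\operatorname{tr}X$. By (2) and Lemma 1, the sequence $y$ satisfies (3) with the matrix
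$$3\big(2\Phi(X)+\Phi(y_0y_0^T)+Y\big),$$
whose trace is at most $C\Lambda^2\operatorname{tr}X$. ∎

### B. The Overshoot Bound

We now show that the agents track gradient descent with the common stepsize $1/L$, uniformly in time.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. If $C_0\delta\sqrt N(1+\ln M)\le1$, then every $\delta$-schedule in Algorithm 1 satisfies
$$\|\Psi_T-(I-Q/L)^T\|\le C_0\,\delta\sqrt N\,(1+\ln M)\qquad\text{for all }T.$$
In particular, the overshoot is at most $2$.

*Proof:* Fix $T$ and a unit vector $p_T$. Set $p_k=(I-Q\Gamma_k)p_{k+1}$ for $k<T$ and $p_k=0$ for $k>T$. Then $p_0=\Psi_T^*p_T$.

Let $q_k=(\Gamma_k-I)p_{k+1}$. Let $p^\circ_k=R^{T-k}p_T$ for $k\le T$, and $p_k^\circ=0$ otherwise. Solving the recursion gives
$$p=p^\circ-\mathcal Kq.$$
By (2), $q_kq_k^*\preceq\delta^2N\sum_iP_ip_{k+1}p_{k+1}^*P_i$. If $p$ satisfies (3) with $X$, then $q$ therefore satisfies it with $2\delta^2N\sum_iP_iXP_i$. Thus
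$$\|q\|_E\le\delta\sqrt{2N}\,\|p\|_E.$$
The functions $(1-\lambda)^j$ are tame, so Lemma 1 gives $\|p^\circ\|_E\le C\Lambda$. Together with Lemma 2, this yields an absolute $C_1$ such that
$$\|p\|_E\le C_1\Lambda+C_1\Lambda\delta\sqrt{2N}\,\|p\|_E.$$
Take $C_0=4\sqrt2\,C_1$. The hypothesis then implies $\|p\|_E\le2C_1\Lambda$. By Lemma 2 again,
$$|p_0-p_0^\circ|\le2\|q\|_E\le C_0\delta\sqrt N\Lambda.\qquad∎$$

## V. Quadratic Programs with Large Overshoot

For $N\ge2$, let $d\in\{1,4,16,\dots\}$ be the largest power of four with $2d\le N$, and define
$$\sigma_N=\pi\arctan(d^{-1/2}).$$
Then $\sigma_2=\pi^2/4$, and $\sigma_N<9/\sqrt N$ because $d>N/8$.

**Theorem 2.** Let $N\ge2$, $0<\delta\le1/2$, and $\Omega\ge2$, and put $K=\lceil e^{\sigma_N/\delta}\ln\Omega\rceil$. There is an $N$-agent problem satisfying Assumption 1, with
$$n\le N(4K+1),\qquad\ln\kappa\le2NK\ln(240\,\Omega NK),$$
on which some $1$-sparse $\delta$-schedule has overshoot at least $\Omega$.

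We first reduce the construction of $Q$ to a set of orthogonality relations.

**Lemma 3.** Let $0<\delta\le1/2$ and $\Omega\ge2$. Let $\Gamma^1,\dots,\Gamma^J$ be stepsize matrices with entries in $[1-\delta,1+\delta]$. Suppose that vectors $y_l=y_{l-1}-\Gamma^lg_l$ satisfy $g_1\ne0$, $|y_J|\ge2\Omega|y_0|>0$, and
$$\langle g_j,y_l\rangle=0\qquad(1\le j\le l\le J).\tag{5}$$
Then there are a matrix $Q\succ0$ with $\|Q\|=1$ and $\kappa\le(240\,\Omega J)^{2J}$, and a $1$-sparse $\delta$-schedule, whose overshoot is at least $\Omega$.

*Proof:* Let $F_l=\operatorname{span}(g_1,\dots,g_l)$, with $F_0=\{0\}$ and $F_{J+1}=\mathbb R^n$. Let $Z_l$ be the projection onto $F_l^\perp$ along $\Gamma^lF_l$. It is orthogonal in the inner product defined by $(\Gamma^l)^{-1}$, so $\|Z_l\|\le\sqrt3$. By (5), $Z_ly_{l-1}=y_l$.

Choose a shortest interval $[l_0,l_1]$ with $\|Z_{l_1}\cdots Z_{l_0}\|\ge2\Omega$. The product over any of its subintervals has norm at most $4\Omega$.

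Let $\mu\in[120\,\Omega J,240\,\Omega J]$ be a power of two. Give $Q$ the eigenvalue $\lambda_l=\mu^{-2(l-1)}$ on $F_l\ominus F_{l-1}$, for $1\le l\le J+1$. Starting at time $0$, use $\Gamma^{l_0},\dots,\Gamma^{l_1}$ in turn, ending stage $l$ at time $\mu^{2l-1}-1$, and use $I$ afterwards. This schedule is $1$-sparse, and stage $l$ has length $T_l\in[\mu/(2\lambda_l),\mu/\lambda_l]$.

Let $Q_l$ agree with $Q$ on $F_l$ and vanish on $F_l^\perp$. In the $(\Gamma^l)^{-1}$ inner product, both $I-\Gamma^lQ$ and $I-\Gamma^lQ_l$ are self-adjoint with norm at most one. Their $T_l$-th powers therefore differ by at most $\frac32T_l\lambda_{l+1}\le\frac3{2\mu}$.

The nonzero eigenvalues of $\Gamma^lQ_l$ lie in $[\lambda_l/2,3/2]$. In the same norm, $(I-\Gamma^lQ_l)^{T_l}$ is thus within $e^{-\mu/4}\le\frac3{2\mu}$ of $Z_l$. Returning to the Euclidean norm, we find
$$\|(I-\Gamma^lQ)^{T_l}-Z_l\|\le6/\mu.$$
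Expanding the product of all stages in these errors shows that it differs from $Z_{l_1}\cdots Z_{l_0}$ by at most
$$4\Omega\big[(1+24\Omega/\mu)^J-1\big]\le4\Omega(e^{1/5}-1)\le\Omega.\qquad∎$$

*Proof of Theorem 2:* We solve (5) exactly with analytic functions and then pass to finite dimension.

*Step 1: The space.* Let $H$ be the $d\times d$ Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. For $d=1$, let $H=(1)$. Then $H$ is symmetric with entries $\pm1$, its rows are orthogonal, and each row sums to $\sqrt d$.

Consider square-integrable functions from the unit circle $\{z=e^{\mathrm i\theta}:|\theta|<\pi\}$ to $\mathbb C^{2d}$, with coordinates indexed by $(a,s)\in[d]\times\{\pm1\}$. We regard them as a real Hilbert space by taking the real part of the usual inner product. Agent $(a,\chi)\in[d]\times\{\pm1\}$ owns the coordinates $(a,s)$ at those points where $s\operatorname{sgn}\theta=\chi$. This is an orthogonal decomposition among $2d$ agents.

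*Step 2: The trajectory.* Define
$$\beta=\frac{\operatorname{artanh}\delta}\pi,\qquad\ell(z)=\log\frac{1+z}{1-z},\qquad\rho=\tanh\frac{\sigma_N}{2\operatorname{artanh}\delta}.\tag{6}$$
We have $|\operatorname{Im}\ell|<\pi/2$ in the unit disk and $\operatorname{Im}\ell=\frac\pi2\operatorname{sgn}\theta$ on the circle. In particular, $e^{\pm\mathrm i\beta\ell}$ are bounded and analytic in the disk. Since $\beta\ell(\rho)=\arctan(d^{-1/2})$, the function
$$\psi(z)=\frac{\cos\beta\ell(z)-\sqrt d\,\sin\beta\ell(z)}{1-z/\rho}$$
has a removable singularity at $\rho$. It is therefore bounded and analytic as well, and $\psi(0)=1$.

Order the $2d$ pairs $q=(j,\varepsilon)\in[d]\times\{\pm1\}$ arbitrarily, and set
$$b_q(a,s)=\frac{H_{ja}e^{\mathrm i\varepsilon s\pi/4}}{\sqrt{2d}},\qquad\omega_q(a,s)=e^{\mathrm i\varepsilon sH_{ja}\beta\ell(z)},\qquad w_q=b_q\,\omega_q,$$
where the last product is coordinatewise. The vectors $b_q$ form an orthonormal basis of $\mathbb C^{2d}$. In each coordinate,
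$$\sum_qw_q(a,s)=\frac1{\sqrt d}\sum_jH_{ja}\big(\cos\beta\ell-H_{ja}\sin\beta\ell\big)=(1-z/\rho)\psi.\tag{7}$$

Start from $y_0=\psi\mathbf 1$. In round $u=0,\dots,K-1$, subtract the $2d$ vectors $(z/\rho)^uw_q$ in order. By (7), the state after step $q$ of round $u$ is
$$(z/\rho)^u\Big(\sum_{q'>q}w_{q'}+(z/\rho)\psi\mathbf 1\Big).\tag{8}$$
Each complete round thus multiplies the state by $z/\rho$ and its norm by $1/\rho$. Moreover,
$$\ln(1/\rho)=2\operatorname{artanh}\big(e^{-\sigma_N/\operatorname{artanh}\delta}\big)\ge2e^{-\sigma_N/\delta}.$$
After $J=2dK$ steps, the norm has grown by a factor of at least $\Omega^2\ge2\Omega$.

*Step 3: Orthogonality.* In step $q=(j,\varepsilon)$, let agent $(a,\chi)$ use the stepsize $1-\delta\varepsilon\chi H_{ja}$. Since $\tanh\pi\beta=\delta$, the stepsize operator is multiplication by $|\omega_q|^2/\cosh\pi\beta$. The vector $g$ associated with step $q$ of round $u$ therefore has complex conjugate
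$$\bar g=\cosh(\pi\beta)\,\rho^{-u}z^{-u}\,\bar b_q\,\omega_q^{-1}.$$
By (8), the state after this step and every later state have the form $y=(z/\rho)^uF$. Here $F$ is bounded and analytic, and $F(0)\in\operatorname{span}\{b_{q'}:q'>q\}$. The function $\omega_q^{-1}$ is bounded and analytic and equals $1$ at the origin. The mean value property now gives
$$\int\sum_{a,s}\bar g\,y\,\frac{d\theta}{2\pi}=\cosh(\pi\beta)\,\rho^{-2u}\,b_q^*F(0)=0,$$
which is (5).

*Step 4: Finite dimension.* Restrict each agent's space to the real span of its components of $y_0$ and of all the subtracted vectors. The direct sum of these spaces contains every state and every $g$. The component of $w_q$ owned by agent $(a,\chi)$ depends on $q$ only through $(\varepsilon,H_{ja})$, so each block has dimension at most $4K+1$. Give each of the remaining $N-2d$ agents one variable, equal to zero, and stepsize $1$. Lemma 3 with $J\le NK$ completes the proof. ∎

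## VI. The Sharp Constant for Two Agents

For $N=2$ and fixed $\Omega$, the construction uses $O(e^{\pi^2/(4\delta)})$ bands. The next theorem shows that no sparse schedule can improve the constant in this exponent.

**Theorem 3.** For each $V\ge1$ and $\epsilon\in(0,1)$, there are constants $C_V$ and $\delta_0(V,\epsilon)>0$ with the following property. If $N=2$, $\delta\le\delta_0$, and
$$\delta\ln M\le(1-\epsilon)\frac{\pi^2}4,$$
then every $V$-sparse $\delta$-schedule in Algorithm 1 has overshoot at most $C_V/\epsilon$.

*Proof:* See the Appendix. ∎

One factor of $\pi$ comes from the norm of triangular truncation. The remaining $\pi/4$ comes from Wirtinger's inequality on the interval of possible stepsize imbalances.

## VII. Discussion of Results

Our first corollary solves Problem 1 when the number of agents is not too large.

**Corollary 1.** There are absolute constants $c>0$ and $m_0$ such that the following hold for $m\ge m_0$ and $2\le N\le\sqrt m$.

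1. If $\delta\le c/(\sqrt N\ln m)$, then every $N$-agent problem with $\min\{n,\ln\kappa\}\le m$ has overshoot at most $2$ under every $\delta$-schedule.
2. If $\delta\ge72/(\sqrt N\ln m)$, then some $N$-agent problem with $\max\{n,\ln\kappa\}\le m$ has overshoot at least $\exp(m^{1/8})$ under a $1$-sparse $\delta$-schedule.

*Proof:* The first part follows from Theorem 1 and (1). For the second, apply Theorem 2 with half-width $72/(\sqrt N\ln m)$ and $\Omega=\exp(m^{1/8})$. Then $K\le2m^{1/4}$, so $n=O(m^{3/4})$ and $\ln\kappa=O(m^{7/8})$. ∎

The second corollary solves Problem 2.

**Corollary 2.** Fix $V\ge1$ and $t>0$, and let $\delta=t/\ln m$. Consider the largest overshoot over $V$-sparse $\delta$-schedules and two-agent problems with $\ln\kappa\le m$. As $m\to\infty$, it stays bounded if $t<\pi^2/4$. If $t>\pi^2/4$, it is eventually at least $\exp(m^\epsilon)$ for some $\epsilon>0$. The same holds with $n\le m$ in place of $\ln\kappa\le m$.

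*Proof:* For $t<\pi^2/4$, use Theorem 3 and (1). For $t>\pi^2/4$, define $\epsilon$ by $1-3\epsilon=\pi^2/(4t)$, and apply Theorem 2 with $\Omega=\exp(m^\epsilon)$. Then $K\le2m^{1-2\epsilon}$, and both $n$ and $\ln\kappa$ are $O(m^{1-\epsilon})$. ∎

These results also reduce the regularization needed to widen the window. To certify half-width $\delta$, Theorem 1 of [1] requires the regularized condition number to be at most $\delta^{-2}$. Suppose instead that agents independently choose regularizations $\alpha_i\in[\alpha,L]$. The regularized Hessian then occupies at most $2+\log_2(L/\alpha)$ bands. By Theorem 1, its window of half-width $\delta$ is safe once
$$1+\ln\big(2+\log_2(L/\alpha)\big)\le\frac1{C_0\delta\sqrt N}.$$
As $\delta\sqrt N\to0$, the ratio $\alpha/L$ may therefore be doubly exponentially small.

## VIII. Numerical Example

The table evaluates the exact growth factor $1/\rho$ from (6) for the idealized trajectory (8). The entries come from the formula, not from a simulation. The value $\delta=0.1$ is the half-width used in the unregularized experiment of [1].

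| $N$ | $\delta$ | $\ln(1/\rho)$ | Rounds needed to double the error |
|---|---|---|---|
| 2 | 0.5 | $2.2\times10^{-2}$ | 31 |
| 2 | 0.1 | $4.2\times10^{-11}$ | about $1.7\times10^{10}$ |
| 32 | 0.1 | $9.3\times10^{-4}$ | about 740 |
| 512 | 0.1 | $0.29$ | 3 |

Every step in a round uses a new eigenvalue scale, so the resulting problems have enormous condition numbers. Theorem 1 shows that this is unavoidable when $\delta\sqrt N$ is small.

## IX. Conclusion

For synchronous unconstrained quadratic programming, tolerating a factor of two in the error widens the stepsize window of [1] from order $\kappa^{-1/2}$ to order $1/(\sqrt N\ln\ln\kappa)$. This order is optimal for $2\le N\le\sqrt{\ln\kappa}$. For two agents with sparse schedules, bounded overshoot is lost at $\pi^2/(4\ln\ln\kappa)$. We have not determined the optimal order for larger $N$, the sharp constant for $N>2$, or whether $\pi^2/4$ remains the constant when two agents revise at every step.

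## Appendix

The proof of Theorem 3 uses a Cholesky factorization along the spectrum. Let $\delta\le1/2$ and $S=P_1-P_2$. Call $W$ *lower triangular* if $\Pi_bW\Pi_{b'}=0$ whenever $b<b'$.

**Lemma 4.** There is a $C^1$ family of lower triangular matrices $W(s)$, $|s|\le\delta$, such that $W(s)W(s)^T=I+sS$ and
$$\|W^{\pm1}\|\le(1-\delta)^{-1/2},\qquad\|(W-I)\Pi_b\|\le3\delta,\qquad\|W'\|\le(1-\delta)^{-3/2}\Big(\frac{\ln M}\pi+C\Big).$$

*Proof:* View matrices as $M\times M$ block matrices over the occupied bands. Let $\mathcal T$ keep the strictly lower blocks and half of each diagonal block.

We bound $\mathcal T$ by the circulant argument of [11]. The function equal to $1$ for $0\le j<M$ and to $-1$ for $-M\le j<0$ has the expansion
$$\sum_{t=1}^Mc_te^{\mathrm i\theta_tj},\qquad\theta_t=\frac{(2t-1)\pi}M,\qquad|c_t|=\frac1{M\sin(\theta_t/2)}.$$
Multiplying block $(j,j')$ by $e^{\mathrm i\theta(j-j')}$ for all $j,j'$ is a unitary conjugation. Hence
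$$\|\mathcal T(B)\|\le\Big(1+\tfrac12\sum_t|c_t|\Big)\|B\|\le\Big(\frac{\ln M}\pi+C\Big)\|B\|.$$
For a single block column we have the better bound $\|\mathcal T(B)\Pi_b\|\le\|B\|$.

Now solve $W'=W\,\mathcal T(W^{-1}SW^{-T})$ with $W(0)=I$. The solution is lower triangular and satisfies $(WW^T)'=S$. This gives the factorization, the bounds on $W^{\pm1}$, and existence on $[-\delta,\delta]$. The remaining two estimates follow from the bounds on $\mathcal T$. ∎

*Proof of Theorem 3:* In this proof, $C$ may depend on $V$. Split each epoch into at most $V$ intervals of constant stepsizes, called *pieces*. On piece $\nu$, write
$$\Gamma_k=c_\nu(I+s_\nu S),\qquad|c_\nu-1|\le\delta,\qquad|s_\nu|\le\delta,$$
and put $W_\nu=W(s_\nu)$. For a family of vectors $\zeta=(\zeta_\nu)$, define
$$\|\zeta\|_*^2=\sum_b\Big(\sum_\nu|\Pi_b\zeta_\nu|\Big)^2.$$
Then $\sum_\nu|\zeta_\nu|^2\le\|\zeta\|_*^2$, and we claim that
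$$\Big|\sum_\nu W_\nu\zeta_\nu\Big|\le C\|\zeta\|_*.\tag{9}$$
Indeed, for a unit vector $p$, let $\xi(s)=W(s)^Tp$. By Minkowski's inequality, Lemma 4, and the hypothesis on $\delta\ln M$,
$$\Big(\sum_b\sup_s|\Pi_b\xi(s)|^2\Big)^{1/2}\le1+\int_{-\delta}^\delta|\xi'|\le C.$$
Applying Cauchy–Schwarz to $\sum_{b,\nu}\langle\Pi_b\xi(s_\nu),\Pi_b\zeta_\nu\rangle$ proves (9).

*Step 1: Each piece acts near one band.* Let $g_k=Qx_k$ and $\mathcal E_k=x_k^TQx_k$. Then
$$\mathcal E_k-\mathcal E_{k+1}\ge g_k^T(2\Gamma_k-\Gamma_k^2)g_k\ge\tfrac34|g_k|^2,$$
so $x_k\to0$ geometrically. Put $a_u^2=2^u\mathcal E_{2^u-1}$ and $a^2=\sum_ua_u^2<\infty$. Cauchy–Schwarz gives
$$\sum_{k\in I_u}|g_k|\le2a_u.\tag{10}$$
For a piece $\nu=[k_\nu,k_\nu')$ in epoch $u$, define
$$G_\nu=\sum_{k\in\nu}g_k,\qquad\eta_\nu=W_\nu^{-1}(x_{k_\nu}-x_{k'_\nu})=c_\nu W_\nu^TG_\nu.$$
By triangularity, the first expression for $\Pi_b\eta_\nu$ involves only $\Pi_{\le b}(x_{k_\nu}-x_{k'_\nu})$, and the second involves only $\Pi_{\ge b}G_\nu$. We have $|\Pi_{\le b}x_k|^2\le2^{b+1}\mathcal E_k$ and $|\Pi_{\ge b}g_k|^2\le2^{-b}\mathcal E_k$. Taking the better of the two resulting bounds gives
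$$|\Pi_b\eta_\nu|\le C2^{-|u-b|/2}a_u.\tag{11}$$
Hence $\|\eta\|_*\le Ca$. Since $x_{k_\nu}=\sum_{\nu'\ge\nu}W_{\nu'}\eta_{\nu'}$, inequalities (9) and (10) give
$$\sup_k|x_k|\le Ca.\tag{12}$$

We also need a reverse estimate. Write $x^u$ and $g^u$ for the values at the start of epoch $u$. Within a piece, $g_k^T\Gamma g_k$ does not increase. By (10), it follows that
$$|g^{u+1}|\le3^{V/2}\min_{k\in I_u}|g_k|\le C2^{-u}a_u.$$
We also have $|g^0|\le a_0$. Summation by parts yields
$$a^2\le\sum_u2^{u+1}\langle x^u-x^{u+1},\,g^u+g^{u+1}\rangle\le Ca\Big(\sum_\nu|\eta_\nu|^2\Big)^{1/2}.\tag{13}$$

*Step 2: Comparison with a common stepsize.* Write $x_{k+1}=Rx_k+e_k$. By (10), $\sum_{k\in I_u}|e_k|\le2\delta a_u$. Define $z$ by
$$\Pi_bz=\Pi_b\Big(x_0+\sum_{j<2^b-1}e_j\Big).$$
For $k\in I_u$, we then have
$$\Pi_b(x_k-R^kz)=\sum_j\big(\mathbf 1_{j<k}R^{k-1-j}-\mathbf 1_{j<2^b-1}R^k\big)\Pi_be_j.$$
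Consider $j\in I_v$. If both indicators equal one, then $v<b$ and the operator acting on $e_j$ has norm at most $(j+1)2^{-b}\le2^{v+1-b}$. If exactly one equals one, then $v$ lies between $b$ and $u$, inclusive, and the norm is at most one. Therefore
$$|\Pi_b(x_k-R^kz)|\le4\delta A_{b,u},\qquad A_{b,u}=\sum_{v<b}2^{v-b}a_v+\sum_{|v-b|\le|u-b|}a_v.$$

Let $\phi_\nu(\lambda)=\sum_{k\in\nu}\lambda(1-\lambda)^k$. These functions are nonnegative and sum to one on $(0,1]$. Set
$$\zeta_\nu=\eta_\nu-\phi_\nu(Q)z.$$
For $\nu$ in epoch $u$, Lemma 4 and (10) give $|\Pi_b(\eta_\nu-G_\nu)|\le C\delta a_u$. Combining this with the preceding estimate, we obtain
$$|\Pi_b\zeta_\nu|\le C\delta\,2^{|u-b|}A_{b,u}.$$
On band $b$ we also have $\phi_\nu\le C2^{-|u-b|}$, so (11) gives
$$|\Pi_b\zeta_\nu|\le C2^{-|u-b|/2}\big(a_u+|\Pi_bz|\big).$$
For a fixed offset $t=u-b$, the sequence $(A_{b,b+t})_b$ has $\ell^2$ norm at most $(2+2|t|)a$. Summing over offsets,
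$$\|\zeta\|_*\le C(a+|z|)\sum_{t\in\mathbb Z}\min\{\delta4^{|t|},2^{-|t|/2}\}\le C\delta^{1/5}(a+|z|).$$
By (13), $a\le C(|z|+\|\zeta\|_*)$. For sufficiently small $\delta$, it follows that
$$a\le C|z|,\qquad\|\zeta\|_*\le C\delta^{1/5}|z|.\tag{14}$$

*Step 3: Wirtinger's inequality.* Let $B=\sum_\nu W_\nu\phi_\nu(Q)$, so that
$$x_0=Bz+\sum_\nu W_\nu\zeta_\nu.$$
Take a unit vector $p$, let $\xi(s)=W(s)^Tp$, and work in an orthonormal eigenbasis of $Q$. Coordinate $l$ of $B^Tp=\sum_\nu\phi_\nu(Q)\xi(s_\nu)$ is a convex combination of values of the continuous function $\xi_l$. Thus $\xi_l-(B^Tp)_l$ vanishes somewhere in $[-\delta,\delta]$.

Wirtinger's inequality states that a $C^1$ function $h$ vanishing at one end of an interval of length $D$ satisfies $\|h\|_{L^2}\le(2D/\pi)\|h'\|_{L^2}$. Apply it on both sides of the zero, where $D\le2\delta$, and sum over $l$. With normalized measure on $[-\delta,\delta]$, this gives
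$$\|\xi-B^Tp\|_{L^2}\le\frac{4\delta}\pi\|\xi'\|_{L^2}.$$
Since $|\xi(s)|^2\ge1-\delta$, Lemma 4 and the hypothesis imply
$$|B^Tp|\ge\sqrt{1-\delta}-\frac{4\delta}{\pi}(1-\delta)^{-3/2}\Big(\frac{\ln M}\pi+C\Big)\ge\epsilon-C\delta.$$
The matrix $B$ is square, so its smallest singular value obeys the same bound. By (9) and (14),
$$|x_0|\ge(\epsilon-C\delta^{1/5})|z|\ge\tfrac\epsilon2|z|$$
for $\delta\le\delta_0(V,\epsilon)$. Finally, (12) and (14) give $\sup_k|x_k|\le(C/\epsilon)|x_0|$. ∎
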